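# CONVERGENCE OF THE ITERATES OF SECOND-ORDER DERIVATIVE-FREE TRUST-REGION ALGORITHMS AND THE ACCURACY OF THE MODEL HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn, Scheinberg, and Vicente proved that fully quadratic models suffice to make every limit point of a derivative-free trust-region method second-order critical. We ask how accurate the models must be for there to be only one limit point. Suppose the step is the better of the Cauchy step and the eigenstep. We prove that bounded iterates converge, for every analytic or smooth semialgebraic objective, if the error in the model Hessian is $O(\Delta^{3/2})$, where $\Delta$ is the trust-region radius. The exponent $3/2$ cannot be lowered, even for polynomials. For an error $O(\Delta^p)$ and a Łojasiewicz exponent $\theta$, the sharp condition is $\theta(6-2p)<3$.

In particular, Taylor models and centered differences give convergence, whereas quadratic interpolation on the standard sample set can make the iterates travel forever around a circle of minimizers. The theory allows acceptance by simple decrease and covers sequences of infinite length.

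**Keywords:** Trust-region methods, derivative-free optimization, negative curvature, Łojasiewicz inequality, convergence of iterates.

**AMS Subject Classification (2020):** 90C56, 90C30, 65K05, 32B20.

## 1. Introduction

The theory of model-based derivative-free optimization rests on the idea that a model obeying Taylor-like error bounds can replace a Taylor model. Conn, Scheinberg, and Vicente [8] formalized this idea through fully linear and fully quadratic models. Their second-order algorithm ties the trust-region radius $\Delta$ to a measure of criticality and may accept points that give only simple decrease. For its step it is enough to take the better of the Cauchy step and the eigenstep. They showed that all limit points are second-order critical.

In this paper we ask whether fully quadratic models can still replace Taylor models when one wants the iterates themselves to converge and, if they cannot, how much more accuracy is needed. Descent methods can have many limit points on $C^\infty$ functions [1], so we consider subanalytic objectives. This class contains all analytic and all semialgebraic functions.

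Much of the later work on this framework concerns worst-case complexity [5, 6, 11]. Convergence of the whole sequence is classical near a critical point with positive definite Hessian; see [7], and [19] for radii tied to a criticality measure. Without nondegeneracy, the closest results are those of Absil, Mahony, and Andrews [1] and of Noll and Rondepierre [15] for trust-region methods. Related results are the abstract descent theorem of [2] and the analysis of cubic regularization in [21]. Rebjock and Boumal [18] describe difficulties of the classical trust-region method near non-isolated minimizers.

The proofs in [1, 2, 15, 21] use a Łojasiewicz inequality to bound the length of the path. They need a decrease comparable to the length of the step times the norm of a gradient. An eigenstep can be much longer than the gradient and almost orthogonal to it, and then it gives no such decrease. As far as we know, convergence of the iterates of the method of [8] with Cauchy steps and eigensteps has not been established even for exact derivatives.

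Our answer is expressed through the error $O(\Delta^p)$ in the model Hessian, where fully quadratic models correspond to $p=1$. If the objective has Łojasiewicz exponent $\theta$, bounded iterates converge whenever $\theta(6-2p)<3$ (Theorem 6.1). This holds for every $\theta<1$ exactly when $p\ge 3/2$, which includes Taylor models and centered differences. The condition is sharp, and for every $p<3/2$ convergence can fail on a polynomial (Theorem 8.1). For $p=3/2$ the path can have infinite length, so the convergence theorem cannot be proved by bounding that length.

The failure does not require artificial models. We give a polynomial in five variables for which interpolation on the usual sample set $\{0,\pm e_i,e_i+e_j\}$ produces a whole circle of limit points (Theorem 7.1). The interpolation error creates negative curvature which the objective does not have, and which is large enough to pass the criticality test.

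It is noted in [8] that a fraction of optimal decrease is a stronger requirement than a fraction of the Cauchy and eigenstep decreases. The distinction turns out to matter: under the stronger requirement, fully quadratic models are enough for bounded iterates to converge (Theorem 5.1).

To handle paths of infinite length we use test functions whose gradients are nearly annihilated by the Hessian of the objective. We obtain them from the Lipschitz stratifications of Mostowski and Parusiński [14, 16, 17]. Lai and Song [13] have used these stratifications, in a different way, to prove convergence of subgradient sequences. Functions of class $C^1$ with gradients tangent to a stratification were constructed by Drusvyatskiy and Larsson [10]. We need a version with Lipschitz gradient, which is only a tool here and is proved for completeness.

Sections 2 and 3 fix the conditions on the objective, the steps, and the models, and Section 4 states the algorithm. In Section 5 we determine powers of the radii that are summable. Section 6 proves the convergence theorem. The counterexamples are in Sections 7 and 8.

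## 2. Trust-region and Łojasiewicz basics

We minimize $f:\mathbb R^n\to\mathbb R$. Norms are Euclidean, and $B(x;\Delta)$ is the closed ball with center $x$ and radius $\Delta$. At iteration $k$ the model is

$$m_k(x_k+s)=m_k(x_k)+g_k^\top s+\tfrac12 s^\top H_k s,$$

with $H_k$ symmetric. We write $\tau_k=\lambda_{\min}(H_k)$ and $\delta_k(s)=m_k(x_k)-m_k(x_k+s)$. The true and model measures of criticality are

$$\sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\},\qquad \sigma_k^m=\max\{\|g_k\|,-\tau_k\}.$$

**The Cauchy step.** The step $s_k^C$ minimizes the model along $-g_k$ subject to $\|s\|\le\Delta_k$. The slope of the model along this ray is nonpositive at $s_k^C$, and therefore

$$\delta_k(s_k^C)\ge\tfrac12\|g_k\|\,\|s_k^C\|. \tag{1}$$

Dropping the constraint gives

$$\delta_k(s_k^C)\le\frac{\|g_k\|^4}{2g_k^\top H_kg_k}\qquad\text{if } g_k^\top H_kg_k>0. \tag{2}$$

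**The eigenstep.** If $\tau_k<0$, an eigenstep is a vector $s_k^E$ with $H_ks_k^E=\tau_ks_k^E$, $\|s_k^E\|=\Delta_k$, and $g_k^\top s_k^E\le0$. It satisfies $\delta_k(s_k^E)\ge-\tau_k\Delta_k^2/2$.

As in [8], every step $s_k$ must satisfy $\|s_k\|\le\Delta_k$ and, for a fixed $\kappa_{fod}\in(0,1]$,

$$\delta_k:=\delta_k(s_k)\ \ge\ \frac{\kappa_{fod}}2\max\left\{\|g_k\|\min\left[\frac{\|g_k\|}{\|H_k\|},\Delta_k\right],\,-\tau_k\Delta_k^2\right\}. \tag{3}$$

The *Cauchy–eigenstep rule* takes whichever of $s_k^C$ and $s_k^E$ decreases the model more, and takes $s_k^C$ if $\tau_k\ge0$. It satisfies (3) with $\kappa_{fod}=1$ [8, Section 2]. We say that the steps give a *fraction of optimal decrease* if $\delta_k\ge\kappa_{fod}\max_{\|s\|\le\Delta_k}\delta_k(s)$ for all $k$.

**The Łojasiewicz exponent.** Our condition on the objective is the following.

**Assumption 2.1.** *The function $f$ is subanalytic and twice continuously differentiable, and $\nabla^2f$ is locally Lipschitz continuous.*

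A number $\theta\in[0,1)$ is a *Łojasiewicz exponent* of $f$ at $\bar x$ if, for some $C$,

$$|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|\qquad\text{for all $x$ near }\bar x. \tag{4}$$

Under Assumption 2.1 such an exponent exists at every point [4]. Any larger number in $[0,1)$ is also an exponent. Hence one exponent can be chosen for all points of a compact set.

## 3. Conditions on the models

**Fully quadratic models.** Fix positive constants $\kappa_{ef},\kappa_{eg},\kappa_{eh}$. Following [8], a model $m$ is *fully quadratic* on $B(x;\Delta)$ if, throughout this ball,

$$|f-m|\le\kappa_{ef}\Delta^3,\qquad\|\nabla f-\nabla m\|\le\kappa_{eg}\Delta^2,\qquad\|\nabla^2f-\nabla^2m\|\le\kappa_{eh}\Delta. \tag{5}$$

For $\Delta\le\Delta_{max}$, the criticality measure $\sigma^m$ of such a model at $x$ satisfies

$$|\sigma(x)-\sigma^m|\le\kappa_\sigma\Delta \tag{6}$$

for a constant $\kappa_\sigma$ [8, Lemma 7.1].

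We assume that a model-improvement procedure is available which produces, in finitely many steps, a model known to satisfy (5). We call such a model *certified*.

**Definition 3.1.** *Let $p\ge1$. The certified models have order $p$ if there is a constant $\kappa_p$ such that every model $m$ certified on a ball $B(x;\Delta)$ satisfies*

$$\|\nabla^2m(x)-\nabla^2f(x)\|\le\kappa_p\Delta^p. \tag{7}$$

Order 1 adds nothing to (5), and Taylor models have every order. Since the radii are bounded, order $p$ implies all lower orders. No accuracy is asked of models that are not certified.

**Interpolation models.** Let

$$Y=\{0\}\cup\{\pm e_i: 1\le i\le n\}\cup\{e_i+e_j:1\le i<j\le n\}.$$

The quadratic that interpolates $f$ on $x+\Delta Y$ has the coefficients

$$\begin{aligned}
g_i&=\frac{f(x+\Delta e_i)-f(x-\Delta e_i)}{2\Delta},\qquad H_{ii}=\frac{f(x+\Delta e_i)-2f(x)+f(x-\Delta e_i)}{\Delta^2},\\
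H_{ij}&=\frac{f(x+\Delta e_i+\Delta e_j)-f(x+\Delta e_i)-f(x+\Delta e_j)+f(x)}{\Delta^2}\quad(i\ne j).
\end{aligned} \tag{8}$$

We call it the *standard model*. It is fully quadratic, with uniform constants for bounded $x$ and $\Delta$ (see [9]).

The *centered model* is the average of the interpolants on $x+\Delta Y$ and $x-\Delta Y$. It is also fully quadratic and uses $n^2+n+1$ function values. If $f\in C^4$ it has order 2, because the cubic Taylor term of $f$ contributes opposite amounts to the two Hessians.

## 4. The second-order derivative-free trust-region method

We study Algorithm 6.1 of [8] in the following form.

**Algorithm 4.1.**

**Step 0 (initialization):** Take $x_0$, an initial model, and $0<\bar\Delta_0\le\Delta_{max}$. Fix $0\le\eta_0\le\eta_1<1$ with $\eta_1>0$, together with $0<\gamma<1<\gamma_{inc}$, $\epsilon_c>0$, $\mu>\beta>0$, and $\alpha\in(0,1)$. Set $k=0$.

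**Step 1 (criticality step):** If the incoming model has $\sigma^m>\epsilon_c$, call it $m_k$ and set $\Delta_k=\bar\Delta_k$. Otherwise go through $\Delta=\bar\Delta_k,\alpha\bar\Delta_k,\alpha^2\bar\Delta_k,\dots$, each time obtaining a model certified on $B(x_k;\Delta)$, until $\Delta\le\mu\sigma^m$. Call the final model and radius $m_k$ and $\Delta_k$.

**Step 2 (step calculation):** Find $s_k\in B(0;\Delta_k)$ satisfying (3).

**Step 3 (acceptance):** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, or if $\rho_k>\eta_0$ and $m_k$ is certified on $B(x_k;\Delta_k)$. Otherwise set $x_{k+1}=x_k$.

**Step 4 (model update):** Form the next incoming model. If $\rho_k<\eta_1$ and $m_k$ is not certified, do so by applying improvement steps to $m_k$.

**Step 5 (radius update):** With $\Delta_k^+=\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}$, choose

$$\bar\Delta_{k+1}\in\begin{cases}\{\Delta_k^+\}&\text{if }\rho_k\ge\eta_1\text{ and }\Delta_k<\beta\sigma_k^m,\\ [\Delta_k,\Delta_k^+]&\text{if }\rho_k\ge\eta_1\text{ and }\Delta_k\ge\beta\sigma_k^m,\\ \{\gamma\Delta_k\}&\text{if }\rho_k<\eta_1\text{ and $m_k$ is certified},\\ \{\Delta_k\}&\text{otherwise.}\end{cases}$$

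Replace $k$ by $k+1$ and return to Step 1.

Compared with the preprint version of [8], the criticality loop starts from the current radius, and the radius grows by at most the factor $\gamma_{inc}$. The update assumed in [8, Theorem 7.2] is included.

An iteration is **successful** if $\rho_k\ge\eta_1$. Otherwise it is **contracting** if $m_k$ is certified and **model-improving** if not. A contracting iteration may move the iterate, and when $\eta_0=0$ any decrease in $f$ is enough for this.

Let $\mathcal K$ be the set of successful or contracting iterations. We consider runs in which Step 1 always terminates, since otherwise there are only finitely many iterates. Only finitely many model-improving iterations can occur in a row, so $\mathcal K$ is infinite.

Our convergence proofs use only three properties of Step 1:

- **(C1)** $\Delta_k\le\bar\Delta_k$.
- **(C2)** Either $\sigma_k^m>\epsilon_c$, or $m_k$ is certified and $\Delta_k\le\mu\sigma_k^m$.
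- **(C3)** If $\Delta_k<\bar\Delta_k$, then $\sigma(x_k)\le(\mu^{-1}+\kappa_\sigma)\Delta_k/\alpha$.

Property (C3) is (6) applied to the model rejected at the radius $\Delta_k/\alpha$.

**Assumption 4.1.** *The sequences $\{x_k\}$ and $\{H_k\}$ are bounded.*

## 5. Summability of the trust-region radii

Assumptions 2.1 and 4.1 are in force in this section. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line. The values $f(x_k)$ decrease to a finite limit $f_*$.

The difficult iterations are those in

$$\mathcal N=\{k:\ m_k\text{ is certified and }\Delta_k\le-\mu\tau_k\}\subset\mathcal K.$$

**Lemma 5.1.** *We have $\delta_k\ge c\Delta_k^3$ for all $k$, and $\delta_k\ge c\Delta_k^2$ for $k\notin\mathcal N$.*

*Proof:* For $k\in\mathcal N$, (3) gives $\delta_k\ge\kappa_{fod}\Delta_k^3/(2\mu)$. For $k\notin\mathcal N$, (C2) shows that $-\tau_k>\epsilon_c$, or $\|g_k\|>\epsilon_c\ge\epsilon_c\Delta_k/\Delta_{max}$, or $\|g_k\|\ge\Delta_k/\mu$. In each case (3) gives $\delta_k\ge c\Delta_k^2\ge c\Delta_k^3/\Delta_{max}$. ■

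To account for simple decrease we add a power of the radius to the objective, as is done for stochastic trust-region methods [3]. Let

$$\Phi_k=f(x_k)-f_*+\nu\Delta_k^3>0,\qquad D_k=\Phi_k-\Phi_{k+1}.$$

**Lemma 5.2.** *If $\nu>0$ is small enough, then $D_k\ge0$ for all $k$, and*

$$D_k\ge c\,(\delta_k+\Delta_k^3)\qquad(k\in\mathcal K). \tag{9}$$

*Moreover, $\Delta_k\to0$.*

*Proof:* At a successful iteration, (C1) and Lemma 5.1 give $D_k\ge\eta_1\delta_k-\nu\gamma_{inc}^3\Delta_k^3\ge\eta_1\delta_k/2$ for small $\nu$. At a contracting iteration, $D_k\ge\nu(1-\gamma^3)\Delta_k^3$, while (5) gives

$$(1-\eta_1)\delta_k\le(1-\rho_k)\delta_k\le2\kappa_{ef}\Delta_k^3. \tag{10}$$

Together with Lemma 5.1, these bounds prove (9). At a model-improving iteration the iterate is unchanged and the radius does not grow, so $D_k\ge0$.

By (9), $\Delta_k\to0$ along $\mathcal K$. For large $k\notin\mathcal K$ we have $\Delta_k\le\gamma_{inc}\Delta_j$, where $j$ is the last index of $\mathcal K$ before $k$. Hence $\Delta_k\to0$. ■

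We fix such a $\nu$. The next lemma relies on the forced increase of the radius in Step 5.

**Lemma 5.3.** *We have $\sigma(x_k)\le C\Delta_k$ for all $k$.*

*Proof:* Let $R_k=\sigma(x_k)/\Delta_k$, and let $L$ be a Lipschitz constant of $\sigma$ on a ball containing the iterates. Consider $k$ so large that $\Delta_k<\min\{\beta\epsilon_c,\Delta_{max}/\gamma_{inc}\}$. It suffices to show that $R_{k+1}\le\max\{R_k,C\}$.

By (C3) we may assume that $\Delta_{k+1}=\bar\Delta_{k+1}$. A model-improving iteration then has $R_{k+1}=R_k$. For the other iterations we use

$$R_{k+1}\le(R_k+L)\Delta_k/\Delta_{k+1}.$$

If the iteration is successful and $\Delta_k<\beta\sigma_k^m$, this gives $R_{k+1}\le(R_k+L)/\gamma_{inc}\le\max\{R_k,L/(\gamma_{inc}-1)\}$.

If it is successful and $\Delta_k\ge\beta\sigma_k^m$, then $\sigma_k^m<\epsilon_c$, so $m_k$ is certified. If it is contracting, then $m_k$ is certified, and (3) and (10) give $\sigma_k^m\le C\Delta_k$. In both cases (6) yields $R_k\le C$, and so $R_{k+1}\le(C+L)/\gamma$. ■

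In particular, all limit points are second-order critical, as was shown in [8]. We now compare $D_k$ with

$$\omega_k=\|\nabla f(x_k)\|+\Delta_k^2.$$

**Lemma 5.4.** *We have $D_k\ge c\,\omega_k^2$ for $k\in\mathcal K$, and $D_k\ge c\,\omega_k\Delta_k$ for $k\in\mathcal K\setminus\mathcal N$.*

*Proof:* Lemma 5.3 gives $\omega_k\le C\Delta_k$. For $k\in\mathcal K\setminus\mathcal N$, both claims then follow from Lemma 5.1 and (9).

For $k\in\mathcal N$, (5) gives $\|g_k\|\le C\omega_k\le C\Delta_k$ and

$$\omega_k\le\|g_k\|+C\Delta_k^2. \tag{11}$$

Hence $\delta_k\ge c\|g_k\|^2$ by (3), and $\omega_k^2\le C(\delta_k+\Delta_k^4)\le CD_k$. ■

**Lemma 5.5.** *Let $\theta$ be a Łojasiewicz exponent of $f$ at all limit points of $\{x_k\}$. Then*

$$\sum_{k\in\mathcal K}\frac{D_k}{\omega_k}<\infty,\qquad\sum_{k\in\mathcal K}\omega_k<\infty,\qquad\sum_{k\in\mathcal K\setminus\mathcal N}\Delta_k<\infty. \tag{12}$$

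*If $1\le p\le3/2$ and $\theta(6-2p)<3$, then also $\sum_{k\in\mathcal K}\Delta_k^p<\infty$.*

*Proof:* Let $\vartheta=\max\{\theta,2/3\}$. The set $\Omega$ of limit points is compact, $f=f_*$ on $\Omega$, and $\operatorname{dist}(x_k,\Omega)\to0$. Covering $\Omega$ by finitely many neighborhoods on which (4) holds, we obtain

$$|f(x)-f_*|^\vartheta\le C\|\nabla f(x)\|\qquad\text{for all $x$ near }\Omega. \tag{13}$$

Since $3\vartheta\ge2$, it follows that $\Phi_k^\vartheta\le C\omega_k$ for large $k$. For $0<a<1$,

$$\sum_k\frac{D_k}{\Phi_k^a}\le\int_0^{\Phi_0}u^{-a}\,du<\infty. \tag{14}$$

Therefore $\sum_kD_k/\omega_k^r<\infty$ whenever $0<r<1/\vartheta$. Taking $r=1$ and using Lemma 5.4 proves (12).

Now take $r=(6-2p)/3$. Then $r\theta<1$ and $r\le4/3$, so $r\vartheta<1$. By (9) and Lemma 5.4,

$$\Delta_k^p\,\omega_k^r=(\Delta_k^3)^{p/3}(\omega_k^2)^{1-p/3}\le CD_k\qquad(k\in\mathcal K),$$

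and the last claim follows. ■

There are two situations in which fully quadratic models already suffice. For the second we apply (13) at a trial point, as is done at the next iterate in [2, 21].

**Theorem 5.1.** *Let Assumptions 2.1 and 4.1 hold. Suppose that either*

*(i) $f$ has a Łojasiewicz exponent $\theta<3/4$ at all limit points, or*

*(ii) the steps give a fraction of optimal decrease.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a second-order critical point.*

*Proof:* It is enough to show that $\sum_{k\in\mathcal K}\Delta_k<\infty$. In case (i) this is Lemma 5.5 with $p=1$.

In case (ii), by (12), only large $k\in\mathcal N$ need to be considered. Let $s^*$ maximize $\delta_k(s)$ on $B(0;\Delta_k)$. By [7, Section 7.2], there is a $\lambda\ge0$ with $(H_k+\lambda I)s^*=-g_k$, $H_k+\lambda I\succeq0$, and $\lambda(\Delta_k-\|s^*\|)=0$. Thus

$$\tfrac12\lambda\Delta_k^2\le\tfrac12(s^*)^\top(H_k+\lambda I)s^*+\tfrac12\lambda\|s^*\|^2=\delta_k(s^*)\le CD_k.$$

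At $x^+=x_k+s^*$ the model gradient is $-\lambda s^*$. Hence (5) and (9) give

$$\|\nabla f(x^+)\|\le\lambda\Delta_k+\kappa_{eg}\Delta_k^2\le CD_k/\Delta_k,\qquad\Phi_k\le|f(x^+)-f_*|+CD_k.$$

Apply (13) at $x^+$, and use $\Delta_k\le CD_k^{1/3}$ and $\vartheta\ge2/3$. This yields

$$\Delta_k\Phi_k^\vartheta\le CD_k+C\Delta_kD_k^\vartheta\le CD_k.$$

The result follows from (14). ■

## 6. Convergence of the iterates to a single critical point

In general the radii are not summable, and we have to use the directions of the eigensteps. We rely on three published results. A vector field on part of a stratified set is called *tangent* if its value at each point is tangent to the stratum through that point.

**(S) Lipschitz stratifications** ([17], with [16, Proposition 1.5]). Let $X\subset\mathbb R^N$ be compact and subanalytic. Let finitely many compact subanalytic subsets of $X$ be given, at least one of them a single point. Then there are closed subanalytic sets $\emptyset\ne X_0\subset X_1\subset\dots\subset X_d=X$ and a constant $K$ with the following properties.

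- The set $X_0$ is finite, and each $X_j\setminus X_{j-1}$ is empty or a smooth manifold of dimension $j$. The connected components of these sets are the strata.
- Each given subset is a union of strata.
- If $j\ge1$ and $X_{j-1}\subset W\subset X_j$, every $L$-Lipschitz tangent field on $W$ extends to a $KL$-Lipschitz tangent field on $X_j$.

In general the last constant also involves a bound for the field on the strata of lowest dimension. Here those strata are points, where tangent fields vanish.

**(Q) Quasiconvex decomposition** [12]. Every bounded subanalytic set is a finite union of sets $A$ with the following property, for some constant $C$: any $a,b\in A$ can be joined in $A$ by an arc of length at most $C\|a-b\|$.

**(W) Whitney extension** [20, Chapter VI]. Let $E\subset\mathbb R^N$ be bounded and let $v:E\to\mathbb R^N$ be Lipschitz. Suppose that $|v(a)^\top(b-a)|\le C\|b-a\|^2$ for all $a,b\in E$. Then there is a function $u$ on $\mathbb R^N$ with Lipschitz gradient such that $u=0$ and $\nabla u=v$ on $E$.

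In the setting of (S), let $P_a$ be the orthogonal projector onto the tangent space of the stratum through $a$, and let $P_a^\perp=I-P_a$.

**Lemma 6.1.** *Let $j\ge1$, and let $w:\mathbb R^N\to\mathbb R^N$ be Lipschitz and tangent on $X_{j-1}$. Then $w^\perp(a)=P_a^\perp w(a)$ is Lipschitz on $X_j$.*

*Proof:* Let $L$ be a Lipschitz constant of $w$, and let $d(a)=\operatorname{dist}(a,X_{j-1})$. Extend $w|_{X_{j-1}}$ by (S) to a tangent field $\tilde w$ on $X_j$. Then

$$\|w^\perp(a)\|=\|P_a^\perp(w-\tilde w)(a)\|\le(K+1)L\,d(a)\qquad(a\in X_j). \tag{15}$$

This settles all pairs of points of which one lies in $X_{j-1}$.

Let $a,b\in X_j\setminus X_{j-1}$ and $W=X_{j-1}\cup\{a\}$. The field equal to $w$ on $X_{j-1}$ and to $P_aw(a)$ at $a$ is tangent, and it is $(K+2)L$-Lipschitz by (15). Extending it to $b$ shows that

$$\|P_b^\perp P_aw(a)\|\le K(K+2)L\|a-b\|.$$

Next take the field equal to zero on $X_{j-1}$ and to any unit tangent vector at $a$. Extending it shows that $\|P_b^\perp P_a\|\le K\|a-b\|/d(a)$. The two projectors have equal rank, so $\|P_bP_a^\perp\|=\|P_b^\perp P_a\|$. Finally,

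$$w^\perp(b)-w^\perp(a)=P_b^\perp\big(w(b)-w(a)\big)+P_b^\perp P_aw(a)-P_bP_a^\perp w^\perp(a).$$

By these estimates and (15), each term is at most $C\|a-b\|$ in norm. ■

We can now construct the test functions.

**Lemma 6.2.** *Let Assumption 2.1 hold, and let $x',x''$ be distinct points of a closed ball $B$. There is a function $\pi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $\pi(x')\ne\pi(x'')$ and*

$$\|\nabla^2f(x)\nabla\pi(x)\|\le C\|\nabla f(x)\|\qquad(x\in B). \tag{16}$$

*Proof:* The sets $M_0=B\times\{0\}$ and $M_1=\{(x,\nabla f(x)):x\in B\}$ are compact and subanalytic in $\mathbb R^{2n}$. Apply (S) to $X=M_0\cup M_1$, with the subsets $M_0$, $M_1$, $\{(x',0)\}$, and $\{(x'',0)\}$.

We first build a function $\Pi$ with Lipschitz gradient that separates $(x',0)$ from $(x'',0)$ and whose gradient is tangent on $X$. Start with a smooth compactly supported $\Pi$ that separates these two points and is constant near each point of $X_0$. By (Q), split each $X_j\setminus X_{j-1}$ into finitely many pieces. We treat the pieces one at a time, in order of increasing $j$.

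Let $Z$ be the union of $X_0$ and the pieces already treated, and suppose that $\nabla\Pi$ is tangent on $Z$. Let $A\subset X_j\setminus X_{j-1}$ be the next piece, so that $X_{j-1}\subset Z\subset X_j$. By Lemma 6.1, the field $v=(\nabla\Pi)^\perp$ is Lipschitz on $X_j$. It vanishes on $Z$. We claim that

$$|v(a)^\top(b-a)|\le C\|b-a\|^2\qquad(a,b\in Z\cup A).$$

If $a$ or $b$ lies in $Z$, this follows from $\|v(a)\|\le C\|a-b\|$. Otherwise join $a$ to $b$ in $A$ by a unit-speed arc $\chi$ of length $\ell\le C\|a-b\|$. The vector $\chi'$ is almost everywhere tangent to $X_j\setminus X_{j-1}$, while $v(\chi)$ is normal to it. Hence

$$|v(a)^\top(b-a)|=\left|\int_0^\ell\big(v(a)-v(\chi(t))\big)^\top\chi'(t)\,dt\right|\le C\ell^2,$$

which proves the claim.

Take $u$ from (W) with $E=Z\cup A$, and replace $\Pi$ by $\Pi-u$. The values on $X_0$ do not change, and the gradient is now tangent on $Z\cup A$. After finitely many such corrections it is tangent on $X$.

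Write $\nabla\Pi=(\nabla_1\Pi,\nabla_2\Pi)$, and let $L$ be its Lipschitz constant. Since $M_0$ and $M_1$ are unions of strata, tangency gives

$$\nabla_2\Pi(x,0)=0,\qquad\nabla_2\Pi(x,\nabla f(x))=\nabla^2f(x)\,\nabla_1\Pi(x,\nabla f(x))\qquad(x\in B).$$

The function $\pi(x)=\Pi(x,0)$ therefore satisfies

$$\|\nabla^2f(x)\nabla\pi(x)\|\le L\big(1+\|\nabla^2f(x)\|\big)\|\nabla f(x)\|,$$

which implies (16). ■

This leads to a convergence criterion that does not require summable steps.

**Proposition 6.1.** *Let Assumption 2.1 hold. Let $\{x_k\}$ be any bounded sequence such that $x_{k+1}-x_k=\nabla^2f(x_k)u_k+v_k$, where*

$$\sum_k\Big(\|u_k\|\,\|\nabla f(x_k)\|+\|v_k\|+\|x_{k+1}-x_k\|^2\Big)<\infty. \tag{17}$$

*Then $\{x_k\}$ converges.*

*Proof:* Suppose that $x'\ne x''$ are limit points. Take $\pi$ from Lemma 6.2 for a ball containing the sequence. Since the Hessian is symmetric,

$$|\pi(x_{k+1})-\pi(x_k)|\le|u_k^\top\nabla^2f(x_k)\nabla\pi(x_k)|+C\|v_k\|+C\|x_{k+1}-x_k\|^2.$$

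The right-hand side is summable by (16) and (17). Thus $\{\pi(x_k)\}$ converges, which contradicts $\pi(x')\ne\pi(x'')$. ■

We are ready for the main result.

**Theorem 6.1.** *Let Assumptions 2.1 and 4.1 hold, and let Algorithm 4.1 use the Cauchy–eigenstep rule with certified models of order $p\ge1$. Let $\theta$ be a Łojasiewicz exponent of $f$ at all limit points. If*

$$\theta(6-2p)<3, \tag{18}$$

*then $\{x_k\}$ converges to a second-order critical point. In particular, this conclusion always holds when $p\ge3/2$.*

*Proof:* We may assume that $p\le3/2$. We verify (17). If $x_{k+1}=x_k$, set $u_k=v_k=0$. Otherwise $k\in\mathcal K$ and $x_{k+1}-x_k=s_k$. The terms $\|s_k\|^2\le\omega_k$ are summable by (12). There are three cases.

If $k\notin\mathcal N$, set $u_k=0$ and $v_k=s_k$. These vectors have summable norms by (12).

If $k\in\mathcal N$ and $s_k=s_k^C$, again set $u_k=0$ and $v_k=s_k$. By (11), (1), and (9),

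$$\omega_k\|s_k\|\le\|g_k\|\|s_k\|+C\Delta_k^3\le CD_k.$$

These vectors also have summable norms by (12).

If $k\in\mathcal N$ and $s_k=s_k^E$, set

$$u_k=s_k/\tau_k,\qquad v_k=\big(H_k-\nabla^2f(x_k)\big)u_k.$$

Then $s_k=H_ku_k=\nabla^2f(x_k)u_k+v_k$. The definition of $\mathcal N$ gives $\|u_k\|\le\mu$. Therefore

$$\|u_k\|\,\|\nabla f(x_k)\|\le\mu\,\omega_k,\qquad\|v_k\|\le\mu\kappa_p\Delta_k^p.$$

Both bounds are summable by Lemma 5.5.

Proposition 6.1 shows that $\{x_k\}$ converges. Its limit is second-order critical by Lemmas 5.2 and 5.3. ■

**Corollary 6.1.** *Let $f$ be real analytic. If Algorithm 4.1 uses the Cauchy–eigenstep rule with Taylor models, or with centered models, then every bounded sequence of iterates converges to a second-order critical point.*

*Proof:* On bounded sets these models have bounded Hessians and order 2. ■

## 7. Non-convergence for standard interpolation models

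We now show that Corollary 6.1 is false for the standard model. Write $x=(t,a_1,b_1,a_2,b_2)\in\mathbb R^5$, and put $z_i=a_i+b_i$ and $y_i=a_i-b_i$. Define

$$\psi_1=2+z_1(z_2^2-z_1^2)-t^2z_2,\qquad\psi_2=2+z_2(z_1^2-z_2^2)+t^2z_1,$$

and

$$f=t^{10}+Q+Q^2+y_1^3+y_1^4,\qquad Q=\psi_1y_1^2+\psi_2y_2^2. \tag{19}$$

This polynomial has degree 10 and is bounded below. On the subspace $V=\{y_1=y_2=0\}$ we have $f=t^{10}$ and $\nabla f=10t^9e_t$.

Let $\zeta_i=(e_{a_i}+e_{b_i})/\sqrt2$ and $\xi_i=(e_{a_i}-e_{b_i})/\sqrt2$. Then $e_t,\zeta_1,\zeta_2$ form an orthonormal basis of $V$. Write $z=r(\cos\phi,\sin\phi)$, and set

$$e_r=\cos\phi\,\zeta_1+\sin\phi\,\zeta_2,\qquad e_\phi=-\sin\phi\,\zeta_1+\cos\phi\,\zeta_2.$$

Given $0<\ell_-\le\ell_+$, we consider centers and radii such that

$$x\in V,\qquad0<t\le t_0,\qquad0.9\le r\le1.1,\qquad\ell_-t^5\le\Delta\le\ell_+t^5. \tag{20}$$

Constants in $O(\cdot)$ may depend on $\ell_\pm$ but not on $t_0$.

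**Lemma 7.1.** *If $t_0$ is small enough and (20) holds, the least eigenvalue $\tau$ of the Hessian $H$ of the standard model is simple and satisfies $\tau\le-\Delta$. It has a unit eigenvector*

$$v=e_\phi-\frac{\sqrt2\,t}{r}\,e_t+O(t^2),\qquad v\in V. \tag{21}$$

*Moreover, the Cauchy–eigenstep rule selects an eigenstep.*

*Proof:* On the sample set, $y_1\in\{0,\pm\Delta\}$. The interpolant of $y_1^3$ is therefore the linear function $\Delta^2y_1$.

The function $f-y_1^3$ and the sample set are invariant under each exchange $a_i\leftrightarrow b_i$, and hence so is the interpolant of $f-y_1^3$. It follows that $H$ leaves $V$ invariant, that $\xi_1$ and $\xi_2$ are eigenvectors of $H$, and that the model gradient $g$ satisfies

$$\xi_1^\top g=\sqrt2\,\Delta^2,\qquad\xi_2^\top g=0. \tag{22}$$

The terms $Q^2+y_1^4$ are $O(\Delta^4)$ on the sample set, so they contribute $O(\Delta^2)$ to $H$. Write $\simeq$ for equality up to $O(\Delta^2)$. Let $\psi_i^\pm$ be the value of $\psi_i$ when $z_i$ is replaced by $z_i\pm\Delta$. Formulas (8) give

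$$H_{a_ia_i}\simeq\psi_i^++\psi_i^-,\qquad H_{a_ib_i}\simeq-2\psi_i^+,\qquad H_{ta_i}\simeq\Delta\,\partial_t\psi_i,$$

$$H_{a_1a_2}\simeq\Delta(\partial_{z_2}\psi_1+\partial_{z_1}\psi_2)=4\Delta z_1z_2,\qquad H_{tt}=O(t^8).$$

The other entries follow by symmetry. Since $\psi_i\ge2-r^3-O(t^2)\ge0.6$, we get

$$\xi_i^\top H\xi_i=4\psi_i+O(\Delta)\ge2.$$

On $V$ we get

$$\zeta_i^\top H\zeta_i\simeq-2\Delta\,\partial_{z_i}\psi_i=\Delta(8z_i^2-2r^2),\qquad\zeta_1^\top H\zeta_2\simeq8\Delta z_1z_2,$$

$$e_t^\top H\zeta_1\simeq-2\sqrt2\,\Delta tz_2,\qquad e_t^\top H\zeta_2\simeq2\sqrt2\,\Delta tz_1.$$

In the basis $e_t,e_\phi,e_r$ this reads

$$\frac1\Delta H|_V=\begin{pmatrix}0&2\sqrt2\,tr&0\\2\sqrt2\,tr&-2r^2&0\\0&0&6r^2\end{pmatrix}+O(t^3).$$

The eigenvalues of this matrix are within $O(t)$ of $0$, $-2r^2$, and $6r^2$, so they are uniformly separated. The vector $(-\sqrt2t/r,1,0)$ has residual $O(t^2)$ for the value $-2r^2$. This proves (21), and $\tau\le-\Delta$ follows from $2r^2\ge1.62$.

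By (5), $\|g\|=O(t^9)$. By (22) and $\|H|_V\|=O(\Delta)$,

$$g^\top Hg\ge4\Delta^4-O(\Delta t^{18})\ge\Delta^4.$$

Hence (2) bounds the Cauchy decrease by $O(t^{16})$. The eigenstep decrease is at least $\Delta^3/2\ge\ell_-^3t^{15}/2$, which is larger for small $t_0$. ■

**Theorem 7.1.** *Apply Algorithm 4.1 to the polynomial (19), with $\mu\ge1$ and arbitrary admissible values of the other constants. Use the Cauchy–eigenstep rule, and let every model be the standard model for the current center and radius. If $t_0>0$ is small enough and*

$$x_0=(t_0,\tfrac12,\tfrac12,0,0),\qquad\bar\Delta_0=t_0^5,$$

*then the iterates are bounded and their limit points form a circle of local minimizers of $f$.*

*Proof:* All models are certified. Let $\kappa_{ef}$ be valid for all centers and radii with $\|x\|\le2$ and $\Delta\le1$. Choose $0<\ell_1\le1\le\ell_2$ such that

$$2\kappa_{ef}\ell_1^2\le12(1-\eta_1),\qquad32/\ell_2^2<\eta_1.$$

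Put $\ell_-=\gamma\ell_1$ and $\ell_+=2\gamma_{inc}\ell_2$. We show by induction that $(x_k,\bar\Delta_k)$ satisfies (20). This is true for $k=0$; assume it up to $k$.

Lemma 7.1 gives $\bar\Delta_k\le\mu\sigma^m$, so $\Delta_k=\bar\Delta_k$. It also gives $s_k=\pm\Delta_kv\in V$. Let $\lambda_k=\Delta_k/t_k^5$ and $A_k=f(x_k)-f(x_k+s_k)$. Since $f=t^{10}$ on $V$, (21) gives $|A_k|=(10\sqrt2/r_k+O(t_k))\,t_k^{10}\Delta_k$. Thus

$$12\,\Delta_k^3/\lambda_k^2\le|A_k|\le16\,\Delta_k^3/\lambda_k^2.$$

If $\lambda_k\le\ell_1$, then $|A_k-\delta_k|\le2\kappa_{ef}\Delta_k^3\le(1-\eta_1)|A_k|$. As $\delta_k>0$, this forces $A_k>0$ and $\rho_k\ge1/(2-\eta_1)\ge\eta_1$. The iteration is successful.

If $\lambda_k\ge\ell_2$, then $\delta_k\ge\Delta_k^3/2$ gives $\rho_k\le32/\lambda_k^2<\eta_1$. The iteration is contracting.

Whatever the value of $\lambda_k$, an accepted step has $A_k>0$, and so it equals $+\Delta_kv$. A unit displacement along $\zeta_i$ changes $z_i$ by $\sqrt2$. Hence (21) shows that an accepted step satisfies

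$$\Delta_k\le\frac{t_k-t_{k+1}}{t_k}\le2\Delta_k,\qquad\Delta_k\le\phi_{k+1}-\phi_k\le2\Delta_k,\qquad|r_{k+1}-r_k|=O(t_k^2\Delta_k). \tag{23}$$

In particular, $1\le(t_k/t_{k+1})^5\le\min\{2,1/\gamma\}$ for small $t_0$. Therefore $\gamma\lambda_k\le\lambda_{k+1}\le2\gamma_{inc}\lambda_k$, where $\lambda_{k+1}=\bar\Delta_{k+1}/t_{k+1}^5$. Furthermore, $\lambda_{k+1}\ge\lambda_k$ if $\lambda_k\le\ell_1$, and $\lambda_{k+1}\le\lambda_k$ if $\lambda_k\ge\ell_2$. It follows that $\lambda_{k+1}\in[\ell_-,\ell_+]$.

By (23), $|r_{j+1}-r_j|=O\big(t_0(t_j-t_{j+1})\big)$ for $j\le k$. Thus

$$\sum_{j\le k}|r_{j+1}-r_j|=O(t_0^2)\le0.1.$$

This completes the induction. It also shows that $r_k$ converges to some $r_\infty\in[0.9,1.1]$.

Suppose that $t_k$ did not tend to zero. Then $\Delta_k$ would be bounded away from zero, and infinitely many iterations would be successful. By (23), each of them would reduce $t_k$ by at least a fixed factor, which is a contradiction. Hence $t_k\to0$.

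The first part of (23) now shows that the radii of the accepted steps have an infinite sum. By the second part, $\phi_k\to\infty$ with increments tending to zero. The set of limit points is therefore the circle $\{x\in V:t=0,\ r=r_\infty\}$. On this circle $f=0$, and near it $f\ge\frac12(y_1^2+y_2^2)-|y_1|^3\ge0$. ■

**Remark 7.1.** For $\mu<1$ the same proof applies to $f/\mu$, because scaling $f$ changes neither the steps nor the ratios $\rho_k$. Adding $\max\{0,\|x\|^2-9\}^4$ to $f$ leaves the run unchanged and makes all level sets compact, so that the global assumptions of [8] hold as well. With Taylor models and the same $x_0$, the Hessians are positive semidefinite and only $t$ ever changes. The example starts in the invariant subspace $V$, and we make no claim about generic starting points.

## 8. Sharpness of the order of accuracy

It remains to show that (18) cannot be weakened. For a rational number $q\ge1$, define on $\mathbb R^4$

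$$F(t,w,y,z)=|t|^{3q+1}+U^2+y^2,\qquad U=2w^2-(t^2+w^2)^q,$$

and put

$$\theta_q=\frac{3q}{3q+1},\qquad p_q=\frac32-\frac1{2q}.$$

Then $\theta_q(6-2p_q)=3$. The function $F$ is semialgebraic, of class $C^3$, and independent of $z$. It is a polynomial when $q$ is an odd integer. For $q=1$ it is $t^4+(w^2-t^2)^2+y^2$.

**Lemma 8.1.** *The number $\theta_q$ is a Łojasiewicz exponent of $F$ at every point $(0,0,0,z)$.*

*Proof:* For small $(t,w)$ we have $(t^2+w^2)^q\le w^2+2^q|t|^{2q}$. Hence $w^2\le|U|+2^q|t|^{2q}\le CF^{1/2}$. Near the $z$-axis it follows that $|U|w^2\le CF$ and $\|(t,w,y)\|\le CF^{1/(3q+1)}$. A direct calculation gives

$$\frac tqF_t+wF_w+yF_y=\Big(3+\frac1q\Big)|t|^{3q+1}+4U^2+2y^2-4(q-1)(t^2+w^2)^{q-1}Uw^2.$$

The last term is $o(F)$, so the right-hand side is at least $F$ near the axis. Thus $F\le CF^{1/(3q+1)}\|\nabla F\|$. ■

**Lemma 8.2.** *For any admissible constants in Step 0, Algorithm 4.1 with the Cauchy–eigenstep rule has two runs on $F$ as follows. In both, Assumption 4.1 holds, all models are certified and have exact gradients at their centers, and all iterations are successful.*

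*(a) In the first run the models have order $p_q$, and the limit points form the segment $\{(0,0,0,z):0\le z\le1\}$.*

*(b) In the second run the models have order $3/2$, and $\sum_k\|x_{k+1}-x_k\|=\infty$.*

*Proof:* Write $h=t^q$, and let $\ell_-=3\alpha\mu$ and $\ell_+=10\gamma_{inc}\mu$. We define a model for all centers and radii such that

$$0<t\le t_0,\qquad y=h^3,\qquad|w|\le2\ell_+h^2,\qquad\ell_-h^2\le\Delta\le\ell_+h^2. \tag{24}$$

The construction uses a large constant $K\ge1$, a small constant $\varepsilon\ge0$, and a small $t_0$, which is chosen last. The constants $C$ and those in $O(\cdot)$ do not depend on these three numbers.

*Derivatives.* In the region (24), as $t\to0$,

$$U\sim-t^{2q},\qquad U_t\sim-2qt^{2q-1},\qquad U_{tt}\sim-2q(2q-1)t^{2q-2},$$

while $U_w=O(t^{2q})$ and $U_{tw}=O(t^{2q-1})$. Also, $U_{ww}$ tends to 2 if $q=1$ and to 4 if $q>1$. Since $h\le t$, we obtain

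$$4h^3\le F_t=O(h^3),\qquad F_w=O(h^4),\qquad F_y=2h^3,$$

$$0<F_{tt}=O(h^2),\qquad F_{tw}=O(h^3),\qquad\tau:=F_{ww}\in[-9h^2,-3h^2].$$

The only other nonzero second derivative is $F_{yy}=2$.

*The model.* Define a vector $s$ by

$$s_t=-Kh^3,\qquad s_y=(t+s_t)^{3q}-t^{3q},\qquad s_z=\pm\varepsilon h^3/t,$$

with $s_w$ chosen so that $\|s\|=\Delta$ and $ws_w\le0$. Here $-3qKh^5\le s_y\le0$ and $|s_z|\le\varepsilon h^2$. For small $\varepsilon$ and $t_0$, such an $s_w$ exists and $\Delta/2\le|s_w|\le\Delta$.

The residual $R=(\nabla^2F-\tau I)s$ equals

$$\big((F_{tt}-\tau)s_t+F_{tw}s_w,\ \ F_{tw}s_t,\ \ (2-\tau)s_y,\ \ -\tau s_z\big).$$

Hence $\|R\|\le C(Kh^5+\varepsilon h^5/t)$. Let $E$ be a symmetric matrix with $Es=-R$ and $\|E\|=\|R\|/\Delta$; a multiple of a reflection or of the identity will do. Since $h^3/t=h^{2p_q}\le h^2$,

$$\|E\|\le C(Kh^3+\varepsilon h^{2p_q})\le C(Kt_0+\varepsilon)h^{2p_q}\le h^2 \tag{25}$$

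for small $\varepsilon$ and $t_0$.

Take the model with value $F(x)$, gradient $g=\nabla F(x)$, and Hessian $H=\nabla^2F(x)+E$. By (25), it is fully quadratic with constants independent of $K$. It has order $p_q$, and it has order $3/2$ if $\varepsilon=0$.

*The step.* By construction, $Hs=\tau s$. The quadratic form of $\nabla^2F(x)$ is nonnegative on the hyperplane orthogonal to $e_w$. So $H$ has at most one eigenvalue below $-h^2$, and that eigenvalue is $\tau$. Since $\|g\|=O(h^3)$, we also have $\sigma^m=-\tau$. Furthermore,

$$-g^\top s\ge(4K-C)h^6.$$

For large $K$, the vector $s$ is therefore the eigenstep, and its model decrease is at least $Kh^6$.

On the other hand, $g^\top Hg=8h^6+O(h^8)$, so (2) bounds the Cauchy decrease by $Ch^6$. By (5), the actual and predicted decreases along $s$ differ by at most $Ch^6$. We fix $K$ so large that the rule selects $s$ and the iteration is successful.

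*The run.* Start from $x_0=(t_0,0,t_0^{3q},0)$ and $\bar\Delta_0=\ell_-t_0^{2q}$, and always use the models just defined. Suppose that $(x_k,\bar\Delta_k)$ satisfies (24). For small $t_0$ we have $\sigma^m\le\epsilon_c$. Step 1 reduces a radius only if it exceeds $-\mu\tau\ge3\mu h_k^2$. Hence all radii it tries satisfy (24), and it ends with

$$\ell_-h_k^2\le\Delta_k\le9\mu h_k^2.$$

The ratio $h_{k+1}/h_k$ is less than 1, and it is as close to 1 as we wish when $t_0$ is small. Therefore

$$\ell_-h_{k+1}^2\le\bar\Delta_{k+1}\le9\gamma_{inc}\mu h_k^2\le\ell_+h_{k+1}^2$$

and

$$|w_{k+1}|\le\max\{|w_k|-\Delta_k/2,\ \Delta_k\}\le(2\ell_+-\ell_-/2)h_k^2\le2\ell_+h_{k+1}^2.$$

Also, $y_{k+1}=h_{k+1}^3$. Thus (24) holds for all $k$.

We have $t_{k+1}=t_k(1-Kt_k^{3q-1})$. It follows that $t_k\to0$, and hence that $\sum_kt_k^{3q-1}=\infty$. By (24), $w_k$ and $y_k$ also tend to zero.

For (a), take $\varepsilon>0$. The increments $|z_{k+1}-z_k|=\varepsilon t_k^{3q-1}$ tend to zero and have an infinite sum. Choose their sign positive until $z_k\ge1$, then negative until $z_k\le0$, and so on. The limit points of $\{z_k\}$ then form the interval $[0,1]$.

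For (b), take $\varepsilon=0$, and observe that $\|s_k\|\ge\ell_-t_k^{2q}\ge\ell_-t_k^{3q-1}$. ■

**Theorem 8.1.** *Consider Algorithm 4.1 with the Cauchy–eigenstep rule and any admissible constants.*

*(i) Let $p\ge1$, and let $\theta\in(0,1)$ be rational with $\theta(6-2p)\ge3$. There are a function satisfying Assumption 2.1 and a run satisfying Assumption 4.1, with models of order $p$, such that $\theta$ is a Łojasiewicz exponent at all limit points and the iterates do not converge.*

*(ii) For every $p\in[1,3/2)$, there are a polynomial on $\mathbb R^4$ and a run with models of order $p$ whose iterates are bounded and do not converge.*

*(iii) There are a quartic polynomial and a run with models of order $3/2$ whose iterates converge along a path of infinite length.*

*Proof:* In (i), the hypotheses force $\theta\ge3/4$. Hence $q=\theta/(3-3\theta)$ is rational and at least 1. We have $\theta_q=\theta$ and $p\le p_q$, so Lemmas 8.1 and 8.2(a) apply. For (ii), use Lemma 8.2(a) with an odd integer $q$ so large that $p_q\ge p$. For (iii), use Lemma 8.2(b) with $q=1$, together with Theorem 6.1. ■

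**Remark 8.1.** The models in part (iii) are not Taylor models. We do not know whether the path can have infinite length when the derivatives are exact. Theorem 6.1 gives convergence in either case.
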